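\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A strongly polynomial primal-simplex based algorithm\\ for arbitrary coefficient matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In 2014 Mizuno, Sukegawa, and Deza gave a version of Tardos' algorithm whose auxiliary problems are solved by the primal simplex method with Dantzig's rule. They proved it strongly polynomial under two hypotheses: total unimodularity and non-degeneracy. We remove both. Joining an analysis of Dantzig's rule that counts degenerate pivots to the rescaling scheme behind the recent solution of Smale's ninth problem, we obtain a deterministic primal-simplex based algorithm that is strongly polynomial for every linear program, however ties are broken.
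\end{abstract}

\noindent
{\bf Keywords}: Tardos' algorithm, simplex method, Dantzig's rule, degeneracy, strongly polynomial algorithm

\section{Introduction}

In 1986 Tardos~\cite{Ta} showed that $\min\{c^\top x \mid Ax=b,\ x\ge 0\}$ can be solved with a number of operations depending only on the size of $A$. Her algorithm scales and rounds the data, and learns from each rounded problem something about the support of an optimal solution. Mizuno, Sukegawa, and Deza~\cite{MSD} solved the rounded problems by the primal simplex method with Dantzig's rule. Using the bound of Kitahara and Mizuno~\cite{KM} on the number of distinct basic solutions, they obtained strong polynomiality for totally unimodular $A$, provided that no auxiliary problem is degenerate. Their later version~\cite{MSD2} is polynomial in the dimension and in the largest subdeterminant $\Delta$ of an integer matrix, under the same proviso.

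Other simplex based algorithms dispense with non-degeneracy by using randomness. That of Dyer and Frieze~\cite{DF} applies to totally unimodular matrices, that of Dadush and H\"ahnle~\cite{DH} has a pivot bound polynomial in the dimension and $\Delta$, and that of Kelner and Spielman~\cite{KS} is polynomial in the bit length of the input. Kukharenko and Sanit\`a~\cite{KuS} limit degenerate pivots deterministically, but their rule must be supplied with an improving direction, and finding one is itself a linear program.

In 2026 OpenAI~\cite{OA} proved that linear programming is solvable in strongly polynomial time. Li, Tang, and Fang~\cite{LTF} lowered the exponent to $50$ with an algorithm whose auxiliary linear programs are solved by the ellipsoid method. We show that Dantzig's rule can take over the auxiliary problems in this generality. This gives the conclusion of~\cite{MSD} for every real matrix and with no non-degeneracy assumption. To our knowledge it is the first such result for a simplex based algorithm, deterministic or randomized, apart from the device of solving the problem by other means first and then pivoting to the known answer.

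The main new ingredient is Lemma~\ref{lem:simplex}, which replaces the Kitahara--Mizuno bound. The surrounding architecture is due to~\cite{OA}, which we know through the account in~\cite{LTF}: a search over column scalings, steered by a recursive market of bets on tuples of coordinates, together with a calibration of subdeterminants by dissociated seeds. Since the strong polynomiality theorem cannot serve here as a black box, we give short complete proofs for versions of both components, without claiming their underlying ideas. Two limitations should be stated. The degree of our polynomial is far above $50$. Also, as in~\cite{MSD}, the pivots take place in auxiliary problems, so nothing follows about the diameter of the original polyhedron.

\section{A primal-simplex based algorithm for arbitrary matrices}

\subsection{Formulation and main result}

We are given arbitrary $A\in\bbR^{m\times n}$, $b\in\bbR^m$, $c\in\bbR^n$, and the problem
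\begin{equation}\label{P}
\begin{array}{ll}
\text{minimize} & c^\top x\\
\text{subject to} & Ax=b,\ x\ge 0.
\end{array}
\end{equation}
An algorithm is \emph{strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in $m$ and $n$ and if, on rational input, all its numbers have size polynomial in the input size. We write $\log$ for $\log_2$.

We use the textbook primal simplex method for bounded variables. The \emph{rate} of a nonbasic variable is the decrease of the objective per unit of movement away from its bound. Dantzig's rule selects a variable of largest rate. A move of the entering variable to its opposite bound counts as a pivot.

\begin{thm}\label{thm1}
For all $A$, $b$, and $c$, the algorithm of this section finds an optimal solution of $(\ref{P})$, or determines that $(\ref{P})$ is infeasible or that it is unbounded. It is deterministic and strongly polynomial. In particular, the total number of simplex pivots, degenerate ones included, is bounded by a polynomial in $m$ and $n$, however ties in Dantzig's rule and in the ratio test are broken.
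\end{thm}
\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

For a matrix $M$ with $N$ columns, let $\Gamma^+$ be the union of the supports of the nonnegative vectors in its kernel, and $\Gamma^-$ the same union for its row space. These two sets partition $\{1,\dots,N\}$, see Tucker~\cite{Tu}. To \emph{classify} $M$ is to compute them.

By duality, $(\ref{P})$ has an optimal solution if and only if the column of $\tau$ is in $\Gamma^+$ for the system
\[
Ax-b\tau=0,\qquad A^\top(y^+-y^-)+s-c\tau=0,\qquad c^\top x-b^\top(y^+-y^-)=0 .
\]
If it is not, classifying $[A,-b]$ distinguishes infeasibility from unboundedness. If it is, go through the other columns, deleting each one whose removal leaves $\tau$ in $\Gamma^+$. Every nonnegative solution of the final system with $\tau=1$ has full support. Its columns other than $\tau$ are therefore independent, and Gaussian elimination gives an optimal solution. Thus $O(m+n)$ classifications with $N\le 2m+2n+1$ suffice, and we describe one of them.

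\subsection{The algorithm}

Put $K=2^{20}N^5$ and $\kappa=8NK^2$.

\begin{description}
\item[Step 0 (initialization):] $\:$\\
Remove the redundant rows of $M$. Begin with an empty list of \emph{seeds}.

\item[Step 1 (calibration):] $\:$\\
From the seeds construct an integer $R$, a map $p\mapsto\pi(p)$ from $\bbZ^N$ to $\bbR^N$, and a test that \emph{recognizes} certain positive numbers, as in Section~\ref{sec:cal}. Start the search of Section~\ref{sec:search} afresh with parameters $N$ and $R$.

\item[Step 2 (scaling and rounding):] $\:$\\
If the search has ended with output $\zeta\in\{\pm1\}^N$, return $\Gamma^\pm=\{i\mid \zeta_i=\pm1\}$ and stop. Otherwise let $p$ be its next query and $\pi=\pi(p)$. Find a basis $B$ of $M$, with complement $\bar B$ and tableau $x_B=Tx_{\bar B}$, whose \emph{scaled} tableau
\[
S_{lj}=2^{\pi_j-\pi_l}\,T_{lj}\qquad(l\in B,\ j\in\bar B)
\]
has entries in $[-2,2]$. If some $|T_{lj}|\neq0$ is not recognized, append it to the seeds and {\sc go to Step 1}. Otherwise obtain the \emph{rounded} tableau $Z$ by rounding the entries of $KS$ toward zero.

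\item[Step 3 (simplex method):] $\:$\\
With indices ordered as $(B,\bar B)$, let
\[
W=\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix},\quad
C=\begin{pmatrix}W\\W+KI\end{pmatrix},\quad
\beta=\begin{pmatrix}-K^2\one\\128NK^2\one\end{pmatrix},\quad
\Omega=\|\beta\|_2^2 .
\]
For $1\le i\le 2N$, $1\le j\le N$, and $1\le\nu\le\Omega$, form the \emph{auxiliary} problem
\begin{equation}\label{aux}
\begin{array}{ll}
\text{minimize}&4\kappa\sum_{j,\nu}z_{j\nu}+8K\sum_{i,\nu}\nu\,y_{i\nu}\\[3pt]
\text{subject to}&\sum_{j,\nu}C_{ij}z_{j\nu}+8K\bigl(\sum_\nu y_{i\nu}-y_{i0}\bigr)=\beta_i-\frac12,\\[3pt]
&0\le z_{j\nu}\le1,\quad 0\le y_{i\nu}\le \frac1{8K},\quad y_{i0}\ge0 .
\end{array}
\end{equation}
Start with $y_{i,\max(0,\beta_i)}$ basic in row $i$, the $y_{i\nu}$ with $1\le\nu<\beta_i$ at their upper bounds, and all other variables at zero. Apply the primal simplex method with Dantzig's rule until no rate exceeds $2\kappa$.

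\item[Step 4 (iteration):] $\:$\\
Let $z_j=\sum_\nu z_{j\nu}$, $\bar x=((Wz)_B,\,Kz_{\bar B})$, and $\bar s=(Kz_B,\,(Wz)_{\bar B})$. Set $\xi_i=1$ if $\bar x_i\ge\bar s_i$, and $\xi_i=-1$ otherwise. Give $\xi$ to the search as the answer to $p$, and {\sc go to Step 2}.
\end{description}

\subsection{Annotations of the algorithm}

Step 2 scales the columns and rounds the tableau, whereas~\cite{MSD} scales and rounds the right-hand side. The data of $(\ref{aux})$ therefore have $O(\log N)$ bits, whatever the subdeterminants of $A$.

Problem $(\ref{aux})$ is a Phase one problem for $Cz\ge\beta$, $z\ge0$, with a piecewise linear penalty on violations. Its parallel columns are the usual representation of such a penalty, see Fourer~\cite{Fo}. It may be degenerate. The value $2\kappa$ is an optimality tolerance for $(\ref{aux})$ only, and the answer to $(\ref{P})$ is exact.

The vector $\xi$ classifies correctly those coordinates at which a nonnegative vector of the kernel or row space is nearly largest after scaling. We do not know which coordinates these are. The search turns polynomially many such answers into a complete classification. It sees only the sign vectors produced by the simplex method, and never the matrix.

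The length of the search is polynomial in $N$ and $\log R$. Calibration keeps $\log R$ polynomial in $N$. For rational data that are not extremely long it is skipped, and $\pi(p)=p$; the precise rule is given in Section~\ref{sec:end}. No step uses the ellipsoid method or an interior-point method.

\section{Proof of Theorem~\ref{thm1}}\label{sec:proof}

\subsection{The auxiliary problems}

Lemma~\ref{lem:simplex} counts all pivots of Step 3, and Lemma~\ref{lem:sign} says what the final basis reveals.

\begin{lem}\label{lem:simplex}
Step 3 ends after $O(N^{18})$ pivots, however ties are broken. At the end, $v=\max(0,\beta-Cz)$ satisfies
\begin{equation}\label{resid}
\|v\|_2^2+2\kappa\|z\|_1\le6\kappa\|z^*\|_1
\end{equation}
for every $z^*\ge0$ with $Cz^*\ge\beta$.
\end{lem}
\begin{proof}
Throughout, let $z_j=\sum_\nu z_{j\nu}$ and $t_i=\beta_i-\frac12-(Cz)_i$. Write $C_j$ for the $j$-th column of $C$, and note that $|C_{ij}|\le2K$. Call the variables $y_{i\nu}$ the \emph{pieces} of row $i$. Piece $0$ covers $t_i\le0$ with slope $0$, and piece $\nu\ge1$ covers $\nu-1\le t_i\le\nu$ with slope $\nu$. In every basis met below, the pieces are filled in order, and a basic piece covers the current $t_i$. The objective starts at $2^{13}N^3K^4<\Omega$ and never increases. Hence $t_i<\Omega$ and $z_j<\Omega$ at all times.

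Call such a basis \emph{integral} if every $z_{j\nu}$ is nonbasic, as is the case initially. Then each $t_i$ lies in $\bbZ+\frac12$, and the basic piece of row $i$ has slope $v_i=\max(0,\beta-Cz)_i$. Since slopes increase along a row, no piece has positive rate. The reduced cost of $z_{j\nu}$ is $4\kappa-C_j^\top v$.

Suppose that, at an integral basis, Dantzig's rule selects $z_{j\nu}$ with rate $\delta>2\kappa$. We claim that the following pivots carry $z_{j\nu}$ to its opposite bound and move no other $z$-variable. Call this motion a \emph{sweep}. Along it each $t_i$ changes monotonically by at most $2K$. So if $v'_i$ is the slope of any piece of row $i$ met in the sweep, then
\begin{equation}\label{drift}
|C_l^\top(v'-v)|\le 2N(2K)^2=\kappa\qquad\text{for all } l .
\end{equation}

When the ratio test interrupts the sweep, $z_{j\nu}$ is basic, one row $i$ with $C_{ij}\ne0$ is at a breakpoint and has no basic piece, and every other row has one. Let $v'$ consist of the slopes of the basic pieces and, in row $i$, the slope of the next piece in the direction of the sweep. With these slopes, continuing the sweep lowers the objective by some $\delta'$ per unit of $z_{j\nu}$, and $\delta'\ge\delta-\kappa$ by $(\ref{drift})$. The rates are as follows.
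\begin{itemize}
\item[$\circ$] The next piece of row $i$ has rate $8K\delta'/|C_{ij}|\ge4\delta'>2\kappa$.
\item[$\circ$] Pieces of row $i$ farther ahead have strictly smaller rates, as the slopes are strictly monotone. Pieces behind reverse the sweep, and have negative rates by $(\ref{drift})$ and the same monotonicity.
\item[$\circ$] A nonbasic piece of another row moves only against the basic piece of that row, because row $i$ fixes $z_{j\nu}$. Its rate is negative.
\item[$\circ$] A nonbasic $z$-variable had rate at most $\delta$ at the integral basis. A unit move of it now also moves $z_{j\nu}$, by at most $2K/|C_{ij}|$. By $(\ref{drift})$, its rate is at most $\delta+\kappa+2K\delta'/|C_{ij}|$.
\end{itemize}
Since $6K\delta'/|C_{ij}|\ge3(\delta-\kappa)>\delta+\kappa$, the first rate is strictly the largest. The method therefore does not stop, and the next piece of row $i$ enters, continuing the sweep. This argument does not require the basic pieces to be strictly between their bounds, so it also covers degenerate bases. When $z_{j\nu}$ reaches its bound, all $t_i$ lie in $\bbZ+\frac12$, so this last ratio test has no tie and the new basis is integral. The claim follows.

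Each pivot of a sweep after the first, degenerate or not, takes one row into its next piece. A sweep thus has at most $4NK+1$ pivots. It lowers the objective by at least $\delta-\kappa>\kappa$, so there are at most $2^{10}N^2K^2$ sweeps. The total is $O(N^3K^3)=O(N^{18})$.

The final basis is integral. The stopping rule gives $C_j^\top v\le6\kappa$ for all $j$, and $C_j^\top v\ge2\kappa$ whenever $z_j>0$. Hence
\[
\|v\|_2^2=v^\top(\beta-Cz)\le v^\top Cz^*-v^\top Cz\le6\kappa\|z^*\|_1-2\kappa\|z\|_1 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sign}
Let $x,s\in[0,1]^N$. If $\|Kx_B-Zx_{\bar B}\|_\infty\le N$ and $\xi_i=-1$, then $x_i<1/32$. If $\|Ks_{\bar B}+Z^\top s_B\|_\infty\le N$ and $\xi_i=1$, then $s_i<1/32$.
\end{lem}
\begin{proof}
We first exhibit a short $z^*$. Let $G=128N$, $\epsilon=1/(NG^2)$, and $w=(W/K+\epsilon I)u$ for $u\in\bbR^N$. Since $W$ is skew-symmetric, $u^\top w=\epsilon\|u\|_2^2$. By Tucker's theorem~\cite{Tu}, some $u\ge0$ satisfies $Wu\ge0$ and $u+Wu>0$. A small perturbation of it has $u>0$ and $w>0$. On this open set, $\sum_i(u_iw_i-\ln(u_iw_i))$ has compact sublevel sets, and hence a minimizer $u$. Put $r_i=1-1/(u_iw_i)$. Multiplying the vanishing gradient by the vector $(u_ir_i)_i$ gives
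\[
\sum_iu_iw_ir_i^2+\epsilon\sum_iu_i^2r_i^2=0 .
\]
Thus $u_iw_i=1$ for all $i$, and $\|u\|_2=NG$. Consequently $Wu/K\ge-\epsilon u\ge-\one/G$ and $Wu/K+u=w+(1-\epsilon)u\ge\one$. So $z^*=GKu$ satisfies $Cz^*\ge\beta$ and $\|z^*\|_1\le N^2G^2K=K^2/(64N)$.

Now $(\ref{resid})$ gives $\|v\|_\infty\le K^2$ and $\|z\|_1\le K^2/N$. Therefore
\[
\bar x\ge-2K^2\one,\qquad\bar s\ge-2K^2\one,\qquad\bar x+\bar s\ge(128N-1)K^2\one .
\]
For $x$ as in the statement, $\bar s^\top x=z_B^\top(Kx_B-Zx_{\bar B})\le K^2$. If $\xi_i=-1$, then
\[
\tfrac12(128N-1)K^2x_i\le\bar s_ix_i\le K^2+2(N-1)K^2,
\]
so $x_i<1/32$. The second assertion follows in the same way from $\bar x^\top s=z_{\bar B}^\top(Ks_{\bar B}+Z^\top s_B)$.
\end{proof}

The basis of Step 2 is found by a standard volume argument, compare Knuth~\cite{Kn}.

\begin{lem}\label{lem:basis}
A basis with all $|S_{lj}|\le2$ can be found by one Gaussian elimination and at most $\frac12N\log N$ exchanges. The vector $\pi$ is used only to compare numbers $2^{\pi_j-\pi_l}$ with computed numbers.
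\end{lem}
\begin{proof}
Give column $j$ the weight $2^{\pi_j}$. Eliminate forward, pivoting in each row on an entry of largest weighted absolute value. By Hadamard's inequality, the weighted determinant of the resulting basis is within a factor $N^{N/2}$ of the largest one in absolute value. While some $|S_{lj}|>2$, exchange $l$ and $j$. This multiplies the absolute weighted determinant by $|S_{lj}|$.
\end{proof}

\subsection{The search}\label{sec:search}

A \emph{target} consists of a sign $h\in\{\pm1\}$, a nonempty set $\Gamma\subseteq\{1,\dots,N\}$, and a vector $a\in\{0,\dots,R\}^\Gamma$. For $i\in\Gamma$ put
\[
u_i(p)=a_i-hp_i,\qquad U(p)=\max_{i\in\Gamma}u_i(p).
\]
An answer $\xi\in\{\pm1\}^N$ to a query $p$ is \emph{valid} for the target if $u_i(p)\le U(p)-4$ for every $i\in\Gamma$ with $\xi_i\ne h$. Let $X=\{p\in\bbZ^N\mid\|p\|_\infty\le R+2\}$.

\begin{lem}\label{lem:search}
There is a deterministic search that asks queries in $X$, uses a number of bit operations polynomial in $N$ and $\log R$ whatever the answers, and outputs $\zeta\in\{\pm1\}^N$. For every target for which all the answers were valid, $\zeta_i=h$ for all $i\in\Gamma$.
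\end{lem}

We describe the search, establish its key property in Lemma~\ref{lem:gain}, and then prove Lemma~\ref{lem:search}. Let
\[
D=6\lceil\log N\rceil+1,\qquad r=2^{25}+1 .
\]
An \emph{expert} is a tuple $e=(h,\ell,(i_0,y_0),\dots,(i_{15},y_{15}))$ with $h=\pm1$, $0\le\ell\le D$, $1\le i_k\le N$, and $y_k\in\{0,\dots,R\}$. It represents the guess $a_{i_k}=y_k$. Let $E$ be the set of experts. For a function $w$ on $E$ write $|w|=\sum_ew(e)$. Products of functions are pointwise, and medians of vectors are coordinatewise.

A \emph{call of depth $d$} receives $p^1,\dots,p^d\in X$ and a positive function $w$ on $E$. It returns a point $x\in X$ and a function $F\ge1$ on $E$. Within the call, set $\varphi_e=0$ if $\ell>d$, and otherwise
\[
\varphi_e(p)=\max\Bigl\{\theta_e,\ \max_{1\le k\le15}(y_k-hp_{i_k})\Bigr\},\qquad
\theta_e=\begin{cases}0&\text{if }\ell=0,\\ y_0-hp^\ell_{i_0}&\text{if }\ell\ge1.\end{cases}
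\]
If $d=D$, the call queries the median $p$ of $p^1,\dots,p^D$ and receives $\xi$. It returns the point of $X$ nearest to $p+2\xi$, with $F=1$. If $d<D$, it sets $f=g=1$ and performs the following \emph{round} for $\tau=1,\dots,r$.
\begin{enumerate}
\item Choose $p\in X$ minimizing $\Phi(p)=\sum_ew(e)f(e)\varphi_e(p)$.
\item Make a call of depth $d+1$ with $p^1,\dots,p^d,p$ and $wg$. Let $(x^\tau,F^\tau)$ be its result, and let $p'=p+\operatorname{sign}(x^\tau-p)\in X$.
\item Multiply $f(e)$ by $1+\frac12(\varphi_e(p)-\varphi_e(p'))\in\{\frac12,1,\frac32\}$, and multiply $g(e)$ by $1+F^\tau(e)/(4r)$.
\end{enumerate}
It then returns the median of $x^1,\dots,x^r$, with $F=f+g$.

The search starts with $w=1$ and makes $J$ successive calls of depth $0$, replacing $w$ by $wF$ after each. Here $J$ is the least odd integer with $J\ge\log|E|$. The output $\zeta$ is the sign vector of the median of the $J$ returned points, with zeros read as $+1$.

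Every call satisfies
\begin{equation}\label{wealth}
|wF|\le4|w| .
\end{equation}
Indeed, $|wf|$ never increases, because $\Phi(p)\le\Phi(p')$. By induction on $D-d$, each round multiplies $|wg|$ by at most $1+1/r$, and $(1+1/r)^r<3$.

\medskip
Fix a target for which all answers are valid. The following objects serve only in the analysis; the reweighting is that of boosting~\cite{FS}. An \emph{anchor} is a pair $\alpha=(j,\ell)$ with $j\in\Gamma$ and $0\le\ell\le D$. For $I=(i_1,\dots,i_{15})\in\Gamma^{15}$, let $e(\alpha,I)$ be the expert with the sign $h$ of the target, level $\ell$, indices $j,i_1,\dots,i_{15}$, and correct guesses. Its threshold $\theta_e$ depends only on $\alpha$.

A \emph{context} for a call of depth $d$ consists of an anchor $\alpha$ with $\ell\le d$ and threshold $\theta\ge0$, together with weights $(\omega_i)_{i\in\Gamma}$ such that
\begin{equation}\label{context}
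\omega_i\ge2^{\#\{1\le k\le d\,\mid\,u_i(p^k)>\theta\}},\qquad\sum_{i\in\Gamma}\omega_i\le N(5/4)^d .
\end{equation}
The call \emph{fails} in this context if $U(x)>\theta-2$. Let $\rho$ be the probability distribution proportional to $\omega$. With $j$ and the entries of $I$ drawn independently from $\rho$, define for functions $\Psi$ on $E$
\[
\mathcal G(\Psi)=\bbE\,\Psi(e(\alpha,I))+\sum_{\ell'=d+1}^D2^{d-\ell'}\,\bbE\,\Psi(e((j,\ell'),I)).
\]
This is integration against a nonnegative measure of total mass at most $2$.

\begin{lem}\label{lem:gain}
If a call fails in a context, then $\mathcal G(\log F)\ge112$.
\end{lem}
\begin{proof}
We use induction on $D-d$. A call of depth $D$ never fails. Indeed, if its query had $u_i(p)>\theta$, then $(\ref{context})$ would give $2^{D/2}\le N(5/4)^D$. This is false because $(32/25)^3>2$. So $U(p)\le\theta$, and validity gives $U(p+2\xi)\le\theta-2$. Projection onto $X$ raises $u_i$ only when it results in $hx_i=R+2$, and then $u_i(x)\le-2\le\theta-2$.

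Let $d<D$, and consider round $\tau$ with its point $p$. Let $\theta^*$ be the largest number with $\rho\{i\mid u_i(p)\ge\theta^*\}\ge\frac14$. Obtain $\omega'$ from $\omega$ by doubling the weights of the $i$ with $u_i(p)>\theta^*$. The total weight grows by a factor at most $5/4$, and the new distribution satisfies $\rho'\le2\rho$. Choose an anchor for the inner call as follows.
\begin{itemize}
\item[$\circ$] If $\theta^*\le\theta$, call the round \emph{low}, and keep the anchor $\alpha$ with threshold $\theta'=\theta$.
\item[$\circ$] Otherwise call it \emph{high}. Draw $j$ from $\rho$ conditioned on $u_j(p)\ge\theta^*$, and take the anchor $(j,d+1)$. Its threshold is $\theta'=u_j(p)>\theta$.
\end{itemize}
In both cases $\theta'\ge\max(\theta,\theta^*)$, so we obtain a context for the inner call. Let $\mathcal G'$ be its functional. Let $\eta_\tau$ be the probability, over the choice of anchor, that the inner call fails in it. For $\Psi\ge0$,
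\begin{equation}\label{dom}
\bbE\,\mathcal G'(\Psi)\le2^{18}\,\mathcal G(\Psi).
\end{equation}
To see this, compare terms. In a low round the first term of $\mathcal G'$ is at most $2^{15}$ times the first term of $\mathcal G$. In a high round its mean is at most $4\cdot2^{15}\cdot2$ times the term $\ell'=d+1$ of $\mathcal G$. Each remaining term is at most $2\cdot2^{16}$ times the term of $\mathcal G$ with the same $\ell'$.

\emph{Case 1: $\sum_\tau\eta_\tau\ge2^{19}$.} Put $\Psi_\tau=\log(1+F^\tau/(4r))\ge0$. When the inner call fails, the induction hypothesis gives $\mathcal G'(\Psi_\tau)\ge112-2\log(4r)\ge56$. By $(\ref{dom})$,
\[
\mathcal G(\log F)\ge\mathcal G(\log g)=\sum_\tau\mathcal G(\Psi_\tau)\ge56\cdot2^{-18}\sum_\tau\eta_\tau\ge112 .
\]

\emph{Case 2: $\sum_\tau\eta_\tau<2^{19}$.} Since the median fails, $U(x^\tau)>\theta-2$ in more than $r/2$ rounds. Each of these is high or has $\eta_\tau=1$. Hence at least $2^{24}-2^{19}$ rounds are high.

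Suppose an inner call does not fail, so that $U(x^\tau)\le\theta'-2$. Every $i\in\Gamma$ with $u_i(p)\ge\theta'-1$ then has $u_i(p')=u_i(p)-1$. Every other $i\in\Gamma$ has $u_i(p')\le\theta'-1$. Consider the factor by which $f(e(\alpha,I))$ is multiplied. In a low round it is at least $1$. In a high round it equals $\frac32$ provided that $\max_ku_{i_k}(p)\ge u_j(p)$.

The last condition is violated with probability at most $4\cdot\frac1{16}$ over $I$ and $j$. This is because the law of $j$ is at most $4\rho$, and a given one of $16$ independent samples from $\rho$ is the strict maximum with probability at most $\frac1{16}$. The factor does not depend on $j$ and is always at least $\frac12$. Its mean logarithm over $I$ is therefore at least $-\eta_\tau$ in a low round, and at least
\[
\tfrac12\bigl(\tfrac34-\eta_\tau\bigr)-\bigl(\tfrac14+\eta_\tau\bigr)=\tfrac18-\tfrac32\eta_\tau
\]
in a high round. As $F\ge\max(1,f)$,
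\[
\mathcal G(\log F)\ge\bbE\log f(e(\alpha,I))\ge\tfrac18(2^{24}-2^{19})-\tfrac32\,2^{19}>112 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For all calls of depth $0$ use the same context: $\omega=\one$ and a fixed anchor of level $0$, so that $\theta=0$. By $(\ref{wealth})$, the final $w$ satisfies $\log w(e)\le\log|E|+2J\le3J$ for every $e$. Hence $\mathcal G(\log w)\le6J$. By Lemma~\ref{lem:gain}, at most $6J/112<J/2$ of these calls fail. Each of the others returns a point with $hx_i\ge a_i+2>0$ on $\Gamma$. Thus $\zeta_i=h$ on $\Gamma$.

There are $O(Jr^D)=O(N^{151}\log(2NR))$ rounds and queries. It remains to implement a round without listing $E$. All weight functions are built from the factors $1+\frac12(\varphi_e(p)-\varphi_e(p'))$ of earlier rounds by formulas of polynomial length. Their values are thus rationals of polynomial size.

Fix $h,\ell,i_0,\dots,i_{15}$, for which there are polynomially many choices. Each such factor depends only on the pairwise differences of the sixteen terms of $\varphi_e(p)$, truncated to $[-2,2]$. So, for any given $p$, there is an arrangement of polynomially many hyperplanes in the space $\bbR^{16}$ of guesses such that, on the integer points of each cell, $wf$ is constant and $\varphi_e(p)$ is affine. The cells can be enumerated in polynomial time, as the dimension is fixed. Barvinok's algorithm~\cite{Ba} counts the integer points of a rational polytope of fixed dimension in polynomial time. With one extra coordinate it also sums an integer affine function over them. Hence $\Phi(p)$ can be evaluated in polynomial time.

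Each $\varphi_e$ satisfies
\[
\varphi_e\bigl(\lfloor\tfrac{p+\tilde p}2\rfloor\bigr)+\varphi_e\bigl(\lceil\tfrac{p+\tilde p}2\rceil\bigr)\le\varphi_e(p)+\varphi_e(\tilde p).
\]
Indeed, let $\mu$ be half the right-hand side. All terms of $\varphi_e$ use the same sign $h$, so they are all at most $\lfloor\mu\rfloor$ at one rounded midpoint and at most $\lceil\mu\rceil$ at the other. The inequality passes to $\Phi$, which is therefore L$^\natural$-convex. Such a function can be minimized over the box $X$ by a combinatorial scaling algorithm with a number of evaluations and operations polynomial in $N$ and $\log R$, see Murota~\cite[Section 10.3]{Mu}.
\end{proof}

\subsection{The calibration}\label{sec:cal}

Let $s\in\bbR^k$ be the vector of logarithms of the current seeds, and put
\[
\gamma=k+1+\lceil\log K\rceil,\qquad Q=6N^2\gamma .
\]
Logarithms are never evaluated. A \emph{formal number} is a rational combination of $1,s_1,\dots,s_k$ with coefficients of size polynomial in $N$ and $k$. To compare it with the logarithm of a computed positive number, clear denominators and compare two monomials, formed by repeated squaring. This takes polynomially many operations.

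The next lemma is the decomposition of Frank and Tardos~\cite{FT}, applied to $s$.

\begin{lem}\label{lem:FT}
With polynomially many operations one can find $t\le k$, formal numbers $\lambda_0=1,\lambda_1,\dots,\lambda_t$, and positive integers $q_0,\dots,q_t\le2^{k^2}(4Q)^{k+1}$, such that $\lambda_{\nu+1}\ge Qq_\nu\lambda_\nu$ for $\nu<t$ and the following holds. For $d\in\bbZ^{t+1}$ write
\[
\Lambda(d)=\sum_{\nu=0}^td_\nu\lambda_\nu,\qquad\|d\|=\max_\nu|d_\nu|/q_\nu .
\]
Then for every $\varepsilon\in\{0,\pm1\}^k$, some $d$ has $\|d\|\le k$ and $|\varepsilon^\top s-\Lambda(d)|\le k$.
\end{lem}
\begin{proof}
Let $\Theta=2^{k^2}(4Q)^k$, and start with $w=s$. While $\omega=\|w\|_\infty>2Q\Theta$, do the following. By bisection, find a rational $\alpha\in[-1,1]^k$ with $\|\alpha-w/\omega\|_\infty\le1/(4Q\Theta)$ that agrees with $w/\omega$ wherever the latter is $0$ or $\pm1$. Simultaneous approximation~\cite[Proposition 1.39]{LLL} gives, in polynomial time, an integer $1\le q\le\Theta$ and $v\in\bbZ^k$ with $\|q\alpha-v\|_\infty\le1/(4Q)$. Record $(\lambda,q,v)$, where $\lambda=\omega/q>2Q$, and replace $w$ by $w-\lambda v$.

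We have $\|v\|_\infty=q$. The new $w$ has smaller support and satisfies $\|w\|_\infty\le\lambda/(2Q)$. So there are $t\le k$ iterations, and the coefficients keep polynomial size. Number the records $t,\dots,1$ in order of creation. For the final $w$, let $q_0=\max(1,\lceil\|w\|_\infty\rceil)$, and let $v^0$ be $w$ rounded toward zero.

Then $q_\nu\lambda_\nu\le\lambda_{\nu+1}/(2Q)$ for $1\le\nu<t$. If $t\ge1$, also $q_0\le\lambda_1/(2Q)+1\le\lambda_1/Q$. Finally $\|s-\sum_\nu\lambda_\nu v^\nu\|_\infty\le1$, so we can take $d_\nu=\varepsilon^\top v^\nu$.
\end{proof}

We can now specify Step 1. Put
\[
R_0=1,\qquad R_{\nu+1}=Qq_\nu R_\nu,\qquad R=R_{t+1},\qquad L(d)=\sum_{\nu=0}^td_\nu R_\nu ,
\]
and let $e_0=(1,0,\dots,0)$. The growth of the $\lambda_\nu$ and the $R_\nu$ gives the following property.
\begin{itemize}
\item[$(*)$] If $d\neq0$ and $|d_\nu|<Qq_\nu$ for all $\nu<t$, then both $\Lambda(d)$ and $L(d)$ have the sign of the last nonzero entry of $d$.
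\end{itemize}

A number $\sigma>0$ is \emph{recognized} if $|\log\sigma-\Lambda(d)|\le k+1$ for some $d$ with $\|d\|\le k$. By $(*)$, $\Lambda$ orders these vectors lexicographically, so the test is a binary search.

Every integer equals $L(P)$ for a unique $P\in\bbZ^{t+1}$ with $0\le P_\nu<Qq_\nu$ for $\nu<t$. Given a query $p$, choose an integer $o$ such that the vectors $P^j$ representing $p_j+o$ satisfy
\begin{equation}\label{carry}
0\le P^j_\nu<(Q-5N\gamma)q_\nu\qquad(1\le j\le N,\ \nu<t).
\end{equation}
To do so, choose the digits of $o$ in the order $\nu=0,\dots,t-1$. Each $j$ excludes a cyclic interval of $5N\gamma q_\nu$ of the $Qq_\nu$ possible values, and $5N^2\gamma<Q$. Define $\pi_j(p)=\Lambda(P^j)$. These are formal numbers, so the basis of Lemma~\ref{lem:basis} and, by bisection, the matrix $Z$ can be computed with polynomially many operations.

Lemma~\ref{lem:correct} shows that the output is right, and Lemma~\ref{lem:seeds} bounds the number of restarts.

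\begin{lem}\label{lem:correct}
If the search runs to its end without a new seed being added, then $\zeta_i=\pm1$ for all $i\in\Gamma^\pm$.
\end{lem}
\begin{proof}
We treat $\Gamma^+$, which we may assume nonempty. The argument for $\Gamma^-$ is obtained by replacing $T,B,p,P^j$ with $-T^\top,\bar B,-p,-P^j$. By Lemma~\ref{lem:search}, it suffices to construct a target $(1,\Gamma^+,a)$ for which all the answers were valid. Fix $x\ge0$ with $Mx=0$ and support $\Gamma^+$.

Consider a query $p$ and an index $i\in\Gamma^+$ with $\xi_i=-1$. We claim that there are $j\in\Gamma^+$ and $d\in\bbZ^{t+1}$ with
\begin{equation}\label{arc}
\|d\|\le5N\gamma,\qquad\Lambda(d)\le\log x_j-\log x_i,\qquad L(d)\ge p_j-p_i+4 .
\end{equation}

For $T_{lj}\ne0$, let $d^{lj}$ witness that $|T_{lj}|$ is recognized. Join $l$ and $j$ by an edge if $|S_{lj}|\ge2^{-3\gamma}$. For an edge, $d'=d^{lj}+P^j-P^l$ satisfies $|\Lambda(d')|\le4\gamma$. By $(\ref{carry})$, property $(*)$ applies to $d'\pm4\gamma e_0$. It forces $d'_\nu=0$ for $\nu\ge1$, and then $|d'_0|\le4\gamma$. Hence $\|P^j-P^l\|\le5\gamma$. If $Y$ is the connected component of $i$, it follows that
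\[
\|P^l-P^i\|\le5(N-1)\gamma\qquad(l\in Y).
\]
Also, $Z$ has no nonzero entry between $Y$ and its complement.

Let $\hat x_j=2^{-\pi_j}x_j$, so that $\hat x_B=S\hat x_{\bar B}$. One of the following holds:
\begin{itemize}
\item[(a)] $\hat x_j>32\hat x_i$ for some $j\in Y$;
\item[(b)] $K|S_{lj}|\hat x_j>32\hat x_i$ for some $l\in B\cap Y$ and $j\in\bar B\setminus Y$.
\end{itemize}
Otherwise, let $x'$ equal $\hat x/(32\hat x_i)$ on $Y$ and $0$ elsewhere, so that $x'\in[0,1]^N$. The entries of $Kx'_B-Zx'_{\bar B}$ vanish outside $Y$. For $l\in B\cap Y$ the entry is
\[
\sum_{j\in\bar B\cap Y}(KS_{lj}-Z_{lj})x'_j+\sum_{j\in\bar B\setminus Y}\frac{KS_{lj}\hat x_j}{32\hat x_i},
\]
which is at most $N$ in absolute value. As $x'_i=1/32$, this contradicts Lemma~\ref{lem:sign}.

In case (a), $d=P^j-P^i+4e_0$ satisfies $(\ref{arc})$. In case (b), take $d=P^l-P^i-d^{lj}+(4-\gamma)e_0$. Then $\|d\|\le5N\gamma$, and
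\[
\log x_j-\log x_i>5+\pi_l-\pi_i-\log|T_{lj}|-\log K\ge\Lambda(d).
\]
The vector $d''=d-(P^j-P^i+4e_0)=P^l-P^j-d^{lj}-\gamma e_0$ satisfies $\Lambda(d'')\ge-\log|S_{lj}|-2\gamma>0$, since $l$ and $j$ are not adjacent. By $(\ref{carry})$ and $(*)$, $L(d'')>0$. This proves the claim.

For every such pair $(p,i)$, draw an arc from $i$ to $j$ of length $L(d)$. Around a simple cycle, the vectors $d$ have a sum $\bar d$ with $\|\bar d\|\le5N^2\gamma<Q$ and $\Lambda(\bar d)\le0$. By $(*)$, no cycle has positive length. Let $a_j$ be the largest length of a simple path ending at $j$, the empty path included. The same norm bound gives $0\le a_j<R$. Each arc gives $a_j\ge a_i+L(d)$, and so $a_j-p_j\ge a_i-p_i+4$. Thus all answers were valid for $a$.
\end{proof}

\begin{lem}\label{lem:seeds}
The number of seeds is always $O(N^2\log(2N))$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:FT}, the logarithm of an unrecognized number differs by more than $1$ from every $\varepsilon^\top s$. Inductively, $|\varepsilon^\top s|>1$ for all nonzero $\varepsilon\in\{0,\pm1\}^k$.

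By Cramer's rule, the $i$-th seed is $|f_i(M)/g_i(M)|$ for two minors $f_i$ and $g_i$, regarded as polynomials in at most $N^2$ variables. For $Y\subseteq\{1,\dots,k\}$ let
\[
F_Y=\prod_{i\in Y}f_i\prod_{i\notin Y}g_i .
\]
The $2^k$ numbers $|F_Y(M)|$ are nonzero and differ pairwise by a factor greater than $2$. Each therefore exceeds the sum of all the smaller ones. Hence the $2^{2^k}$ sums of subfamilies of the $F_Y$ take distinct values at $M$, and are distinct polynomials. These sums have degree at most $k$ in each variable, and integer coefficients of absolute value at most $(2\cdot N!)^k$. Counting such polynomials gives
\[
2^k\le(k+1)^{N^2}\bigl(2+k\log(2\cdot N!)\bigr),
\]
and the bound follows.
\end{proof}

\subsection{The number of operations and the size of the numbers}\label{sec:end}

By Lemmas~\ref{lem:FT} and~\ref{lem:seeds}, the search is started $O(N^2\log(2N))$ times, each time with $\log R=O(N^6\log^3(2N))$. By Lemma~\ref{lem:search}, each run has polynomial length. By Lemmas~\ref{lem:simplex} and~\ref{lem:basis}, each query costs $O(N^{18})$ pivots and polynomially many operations. Lemma~\ref{lem:correct} gives correctness. So a classification takes at most $\Pi(N)$ operations for a fixed polynomial $\Pi$. This proves Theorem~\ref{thm1} for real data.

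For rational data we must also control the size of the monomials of Section~\ref{sec:cal}. Clear the denominators of $M$, let $H$ be the largest of $1$ and the absolute values of its entries, and put $H^*=N\cdot N!\,H^N$. Each nonempty $\Gamma^\pm$ is the support of a sum of at most $N$ nonnegative vectors of minimal support in the corresponding subspace. By Cramer's rule, this sum $x^\pm$ can be chosen integral with entries at most $H^*$. Before Step 1, use repeated squaring to look for the least $\nu\le\Pi(N)$ with $2^{2^\nu}\ge H^*$.

If there is such a $\nu$, skip the calibration and the recognition test, and use $R=2^\nu$ and $\pi(p)=p$. Apply Lemma~\ref{lem:sign} to the vectors $(2^{\mp p_i}x^\pm_i)_i$, normalized to have maximum $1$. It shows that all answers are valid for the targets $(\pm1,\Gamma^\pm,\lfloor\log x^\pm\rfloor)$. The output is therefore correct. The number of operations is polynomial in $N$, because $\log R\le\Pi(N)$. Since $R\le1+2\log H^*$, the numbers $2^{p_j}$ have size polynomial in the input size. So do the tableaux, when computed by Edmonds' form of Gaussian elimination~\cite{Ed}.

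If there is no such $\nu$, run the algorithm as stated. Now $2^{\Pi(N)}<\log H^*$, which is polynomial in the input size. One operation increases the largest size of a number by at most a constant factor. After $\Pi(N)$ operations, all sizes are thus at most $2^{O(\Pi(N))}$ times the size of $M$, which is again polynomial. Theorem~\ref{thm1} follows. \qed

\end{document}
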